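# The exact range of R-orders of the two-dimensional Barzilai–Borwein method under a weighted nonmonotone line search

Claude

*Autonomous unpublished manuscript*

**Abstract** The line search of Amini, Ahookhosh and Nosratipour uses a weighted mean of the current function value and the largest recent one. Its authors proved R-linear convergence and left the best choice of weights open. We determine what this choice can achieve for the Barzilai–Borwein direction on strictly convex quadratics in two variables. We assume that the condition number is large enough for backtracking to occur and is not a negative integer power of the backtracking factor. Starting points are taken in a thin rectangle along an eigendirection, outside a subset whose relative area tends to zero with the width. Then the R-orders produced by all possible weights form exactly the interval $[181^{1/25},\sqrt2]$. The lower end comes from the Ramanujan–Nagell identity $181^2+7=2^{15}$. In such rectangles the monotone search has order $5^{1/5}$, and weights proportional to a power of the gradient norm keep the order $\sqrt2$ below an explicit exponent and lose it above. For backtracking factors at most $1/2$, we also construct quadratics on which weights that vanish at the minimizer, however slowly, give only linear convergence from an open set.

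**Keywords** Unconstrained optimization · Nonmonotone line search · Barzilai–Borwein method · R-order · Lucas sequence

## 1 Introduction

We study line search methods for the smooth problem

$$\text{Minimize } f(x),\qquad x\in\mathbf R^n. \tag{1}$$

Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. Given a descent direction $d_k$, an Armijo-type search sets $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the first of the numbers $1,\rho,\rho^2,\dots$ that satisfies

$$f(x_k+\alpha d_k)\le R_k+\delta\alpha g_k^Td_k. \tag{2}$$

The monotone rule of Armijo [2] has $R_k=f_k$. Grippo, Lampariello and Lucidi in [8] replaced this value by

$$f_{l(k)}=\max_{0\le j\le\min\{k,N\}}f_{k-j}. \tag{3}$$

Amini, Ahookhosh and Nosratipour in [1] joined the two rules by taking

$$R_k=\eta_kf_{l(k)}+(1-\eta_k)f_k,\qquad 0\le\eta_k\le1. \tag{4}$$

Following Dai [5], they proved R-linear convergence for strongly convex functions and gradient-related directions. Following Zhang and Hager [16], they recommended large weights far from the minimizer and small ones near it. Their implementation lowers $\eta_k$ towards $0.03$ once the gradient is small, and their paper ends by calling for further work on adaptive weights.

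The rate theorem of [1] treats all weights alike, so it does not say how much can be gained or lost by choosing them. A natural test is the Barzilai–Borwein (BB) direction, a variant of which is the first direction tested in [1]. It can need nonmonotone steps arbitrarily close to the minimizer. Moreover, on quadratics in two variables and without a line search, it has R-order $\sqrt2$ from almost every starting point [3, 6].

Raydan in [14] combined this direction with (3), and Dai and Fletcher in [7] observed that such a search can impair its performance. For the iteration without a line search, Yang and Yuan in [15] found the sharp worst-case linear rate. Li, Jiang and Hong in [10] showed that its superlinear convergence fails on open sets from dimension four on. Recent rate guarantees for the rule (3) are given in [11]. To our knowledge, the R-order of the BB method has not been determined when the line search keeps intervening.

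For quadratics in two variables we prove the following. The first two results use assumptions (H1) and (H2) below and concern starting points in a thin rectangle along an eigendirection.

- Outside a subset of small relative area, the orders attainable by the weights form exactly the interval $[181^{1/25},\sqrt2]$, where $181^{1/25}=1.231\ldots$ (Theorem 1).
- Weights of size $\|g_k\|^p$ keep the order $\sqrt2$ when $p<p_N$ and lose it when $p>p_N$, for an explicit $p_N$. The monotone rule has order $5^{1/5}=1.379\ldots$, and a simple adaptive rule is slower than both rules that it combines (Theorem 2).
- If $N\ge2$ and the weights are bounded away from zero, then every infinite run, from any starting point, has order $\sqrt2$ or is only linear (Theorem 3).
- If $\rho\le1/2$, there are quadratics on which weights that vanish at the minimizer give only linear convergence from an open set of starting points (Theorem 4).

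Section 2 describes the effect of a shortened step and finds the range of orders. Section 3 treats particular weight strategies, and Section 4 contains some final comments.

## 2 Attainable orders: motivation and theory

From now on the dimension is two, and $n$ denotes an index. Up to a rigid motion, a positive factor and an additive constant, a strictly convex quadratic with condition number $\kappa>1$ is

$$f(x)=\tfrac12\big((x^{(1)})^2+\kappa(x^{(2)})^2\big). \tag{5}$$

We apply the following instance of the method of [1] to (5).

> **Algorithm 1: BB method with the weighted nonmonotone line search**
>
> **Input:** $x_0\in\mathbf R^2$, $0<\rho<1$, $0<\delta<\frac12$, $N\ge1$.
>
> **For** $k=0,1,\dots$, while $g_k\ne0$:
>
> 1. Put $\lambda_0=\|g_0\|_\infty^{-1}$, or $\lambda_k=\dfrac{\|x_k-x_{k-1}\|^2}{(x_k-x_{k-1})^T(g_k-g_{k-1})}$ if $k\ge1$. Set $d_k=-\lambda_kg_k$.
> 2. Choose $\eta_k\in[0,1]$ and form $R_k$ by (3) and (4).
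> 3. Let $\alpha_k$ be the first of $1,\rho,\rho^2,\dots$ satisfying (2), and set $x_{k+1}=x_k+\alpha_kd_k$.

On a quadratic, $\lambda_k$ equals the interpolation quotient $\tilde\lambda_k$ in Procedure 1 of [1]. We omit the safeguards and the regularized branch of that procedure.

A *run* is a sequence generated with some choice of weights. The weights may depend on any information, including the whole function $f$. Every run satisfies $f_k\le f_0$ and converges at least R-linearly [1, Theorem 2]. The R-order [13] of an infinite run is

$$\operatorname{ord}=\liminf_{k\to\infty}\big(\log(1/\|x_k\|)\big)^{1/k}.$$

We make two assumptions.

**(H1)** $\kappa>2(1-\delta)$.

**(H2)** $\kappa\rho^j\ne1$ for every integer $j\ge1$.

If (H1) fails, then (7) below shows that $\alpha_k=1$ for all $k\ge1$, so the weights play no role. Assumption (H2) excludes a discrete set of values of $\kappa$. In this section, $C$ and the constants in $O(\cdot)$ depend only on $\kappa,\rho,\delta$, and $C$ may change from line to line. We write $t^\pm=\max\{\pm t,0\}$.

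As in [3, 6], we follow the logarithms of the gradient components. Put

$$P_k=-2\log|g_k^{(1)}|,\quad Q_k=-2\log|g_k^{(2)}|,\quad u_k=P_k-Q_k,\quad D_k=\min\{P_k,Q_k\}.$$

Each of $\log f_k$, $\log\|g_k\|^2$ and $\log\|x_k\|^2$ equals $-D_k+O(1)$. Define

$$\tau(u)=\frac{1+e^u}{1+\kappa e^u},\qquad \Gamma(h)=2\log\left|\frac{1-\kappa h}{1-h}\right|,\qquad \gamma_j(u)=\Gamma(\rho^j\tau(u)).$$

The function $\tau$ decreases from $1$ to $1/\kappa$, and $\lambda_k=\tau(u_{k-1})$ for $k\ge1$. A step $-hg_k$ multiplies the two gradient components by $1-h$ and $1-\kappa h$. Hence, for $k\ge1$,

$$u_{k+1}=u_k+\gamma_j(u_{k-1})\qquad\text{if }\alpha_k=\rho^j. \tag{6}$$

With $h=\alpha\lambda_k$, the test (2) becomes

$$\frac{h\|g_k\|^2}{f_k}\left(\frac{h}{2\tau(u_k)}-1+\delta\right)\le\sigma_k,\qquad \sigma_k:=\eta_k\left(\frac{f_{l(k)}}{f_k}-1\right). \tag{7}$$

In particular, every $h\le2(1-\delta)\tau(u_k)$ passes the test. We call a step *full* if $\alpha_k=1$ and *shortened* otherwise.

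**Lemma 1** *Let (H1) and (H2) hold. There are constants $Y,K,J\ge1$ with the following properties. Let $k\ge1$, let $u_{k-1}$ and $u_k$ be finite, and call $k$ a crossing if $u_{k-1}\le-Y$ and $u_k\ge Y$.*

*(a) If step $k$ is full, then*

$$u_{k+1}=u_k-2u_{k-1},\quad P_{k+1}=P_k+2u_{k-1}^-+O(1),\quad Q_{k+1}=Q_k+2u_{k-1}^++O(1).$$

*(b) Step $k$ is full if $u_{k-1}\ge Y$, or $u_k\le-Y$, or $\sigma_k\ge Y$.*

*(c) Step $k$ is shortened if $k$ is a crossing and $\sigma_k\le1/Y$.*

*(d) We have $\alpha_k\ge\rho^J$. For $1\le j\le J$ and $u\le-Y$,*

$$|\gamma_j(u)|\le K,\qquad e^u/C\le|\gamma_j'(u)|\le Ce^u.$$

*A shortened step at a crossing changes $P_k$ and $Q_k$ by $O(1)$.*

*Proof* Part (a) follows from

$$1-\tau(u)=\frac{(\kappa-1)e^u}{1+\kappa e^u},\qquad 1-\kappa\tau(u)=-\frac{\kappa-1}{1+\kappa e^u}.$$

Since $2(1-\delta)>1$, either of the first two conditions in (b) gives $\tau(u_{k-1})\le2(1-\delta)\tau(u_k)$ when $Y$ is large. For the full step, the left side of (7) is at most $\kappa^2$. It tends to $\kappa(\kappa-2+2\delta)>0$ as $u_{k-1}\to-\infty$ and $u_k\to\infty$. This proves (b) and (c).

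For (d), choose an integer $J$ with $\kappa\rho^J\le2(1-\delta)$. As $u\to-\infty$, we have $\rho^j\tau(u)\to\rho^j$ and $e^{-u}\tau'(u)\to1-\kappa$. By (H2), $\rho^j\notin\{1,1/\kappa\}$. The claims follow because $\Gamma'(h)=2(1-\kappa)/((1-h)(1-\kappa h))$. □

The line search can therefore act only when $(u_{k-1},u_k)$ is in or near one quadrant. Also, if $\{u_k\}$ is bounded, then $g_{k+1}^{(1)}/g_k^{(1)}\ge1-\tau(u_{k-1})$ is bounded away from zero, and the run is only linear. Superlinear convergence thus requires gradients that come close to the eigendirections. We start in this regime, in the rectangle

$$S_\varepsilon=(0,\varepsilon)\times(2,3),\qquad 0<\varepsilon<1.$$

Call $k$ a *restart* if $k=0$ or step $k$ is shortened. Let $0=k_0<k_1<\cdots$ be the restarts, and put

$$b_i=u_{k_i},\qquad c_i=u_{k_i+1}-u_{k_i},\qquad n_i=k_{i+1}-k_i+1,$$

with $n_i=\infty$ if $k_i$ is the last restart.

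For $x_0\in S_\varepsilon$ we have $\lambda_0=1/(\kappa x_0^{(2)})$, and the first step is full. Consequently

$$b_0=2\log\frac{\kappa x_0^{(2)}}{x_0^{(1)}}>2\log\frac1\varepsilon,\qquad c_0=\Gamma\left(\frac1{\kappa x_0^{(2)}}\right). \tag{8}$$

This step changes $P_0$ and $Q_0$ by $O(1)$, and we enlarge $K$ so that $|c_0|\le K$. We also have $D_0=Q_0=O(1)$, and $f_k\le f_0$ gives $D_k\ge-C$ for all $k$.

By Lemma 1(a),

$$u_{k_i+n-1}=U_nb_i+U_{n-1}c_i\qquad(1\le n\le n_i), \tag{9}$$

where $U_n$ is the Lucas sequence defined by $U_0=0$, $U_1=1$ and $U_{n+1}=U_n-2U_{n-1}$. Its terms $U_1,\dots,U_{26}$ are

$$\begin{gathered}1,\ 1,\ -1,\ -3,\ -1,\ \mathbf 5,\ 7,\ -3,\ -17,\ -11,\ \mathbf{23},\ 45,\ -1,\ -91,\ -89,\ \mathbf{93},\\ 271,\ 85,\ -457,\ -627,\ \mathbf{287},\ 1541,\ 967,\ -2115,\ -4049,\ \mathbf{181}.\end{gathered}$$

The bold terms have their indices in

$$\mathcal A=\{n\ge2:\ U_{n-1}<0<U_n\}=\{6,11,16,21,26,\dots\}.$$

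If $c_i$ is neglected, the weights select some $n\in\mathcal A$, and $b_i$ is multiplied by $U_n$ in $n-1$ iterations. The next lemma identifies the worst selection. Put

$$\omega=181^{1/25}.$$

The proof combines a bound for linear forms in logarithms with a rational approximation, as is customary for Lucas sequences (see [4]). We use the following special case of a theorem of Laurent, Mignotte and Nesterenko [9, Théorème 3].

Let $0<\theta<1$, and let $e^{\mathrm i\theta}$ be a quadratic algebraic number that is not a root of unity and has absolute logarithmic height at most $1$. Then, for all positive integers $a$ and $n$,

$$\log|n\theta-a\pi|\ge-8.87\cdot20\cdot\max\left\{17,\ \log\left(\frac a{40}+\frac n{68.9}\right)+7.38\right\}^2. \tag{10}$$

**Lemma 2** *For $n\ge3$,*

$$2^{n/2}e^{-C(\log n)^2}\le|U_n|\le2^{n/2}. \tag{11}$$

*The directions of the vectors $(U_{n-1},U_n)$ are dense in the circle. For every $n\in\mathcal A$,*

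$$\omega^{n-1}\le U_n<2^{(n-1)/2}, \tag{12}$$

*with equality on the left exactly when $n=26$.*

*Proof* Write $\zeta=(1+\sqrt{-7})/2=\sqrt2e^{\mathrm i\varphi}$ with $0<\varphi<\pi/2$. Then

$$U_n=\frac2{\sqrt7}\,2^{n/2}\sin n\varphi.$$

All $U_n$ with $n\ge1$ are odd, hence nonzero. So $\varphi/\pi$ is irrational, which gives the density. The recurrence also gives

$$U_n^2-U_nU_{n-1}+2U_{n-1}^2=2^{n-1}.$$

Both upper bounds follow.

Apply (10) with $\theta=\pi-2\varphi=\arccos\frac34$. Here $e^{\mathrm i\theta}$ is a root of $2X^2-3X+2$ and has height $\frac12\log2$. For $n\ge3$, the integer $a$ nearest to $n\theta/\pi$ lies in $[1,n]$, and

$$|\sin n\varphi|\ge\tfrac12|\sin n\theta|\ge|n\theta-a\pi|/\pi.$$

Therefore

$$|U_n|\ge2^{n/2}\exp\big(-178\max\{17,\log n+5\}^2\big), \tag{13}$$

which proves (11).

Since $181^2<2^{15}$, we have $\omega<2^{0.3}$. The list above settles (12) for $n\le26$. It remains to show that $|U_n|\ge2^{0.3(n-1)}$ for $n\ge27$.

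We have $\zeta^{13}=U_{13}\zeta-2U_{12}=-(181+\sqrt{-7})/2$. Thus $13\varphi\equiv\psi\pmod\pi$, where

$$\psi=\arctan(\sqrt7/181)=0.014616369597488\ldots$$

The inequality $|\sin13t|\le13|\sin t|$ now gives

$$|U_n|\ge\frac2{13\sqrt7}\,2^{n/2}|\sin n\psi|. \tag{14}$$

We consider three ranges.

- For $27\le n\le124$, we have $0.394<n\psi<1.82$, so $\sin n\psi>0.38$. By (14), $|U_n|>2^{n/2-5.7}\ge2^{0.3(n-1)}$.
- For $125\le n<10^6$, we use the coprime integers $7838$ and $1684673$, which satisfy $|1684673\,\psi-7838\,\pi|<10^{-7}$. The distance from $n\psi/\pi$ to the integers is at least $1/1684673-10^{-7}/\pi>5\cdot10^{-7}$. Hence $|\sin n\psi|>10^{-6}$, and (14) gives $|U_n|>2^{n/2-25}\ge2^{0.3n}$.
- For $n\ge10^6$, we have $178(\log n+5)^2<0.2\,n\log2$, and (13) applies.

This proves the lemma. □

Taking the norm of $\zeta^{13}$ gives $181^2+7=2^{15}$, the largest solution of the Ramanujan–Nagell equation [12]. This identity is the reason why $U_{26}=181$ is so small.

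We next show that the order can be read from $A_k=\max_{j\le k}|u_j|$.

**Lemma 3** *Let (H1) and (H2) hold and let $x_0\in S_\varepsilon$. As long as steps are shortened only at crossings,*

$$A_k\le C2^{k/2}b_0. \tag{15}$$

*If this is so throughout the run and $r=\liminf A_k^{1/k}>1$, then $\operatorname{ord}=r$.*

*Proof* The quantity

$$W_k=(u_k^2-u_ku_{k-1}+2u_{k-1}^2)^{1/2}$$

is a norm of $(u_{k-1},u_k)$. A full step gives $W_{k+1}=\sqrt2W_k$. A shortened step at a crossing gives $W_{k+1}\le\sqrt2u_k+K\le\sqrt2W_k+K$. This proves (15).

No four consecutive terms $u_j,\dots,u_{j+3}$ have the same strict sign. Indeed, either $j+1$ or $j+2$ is a crossing, or both steps are full and $u_{j+3}+u_{j+1}+2u_j=0$. Choose $j'\in[j,j+3]$ with $u_ju_{j'}\le0$. By Lemma 1, $P$ and $Q$ decrease by at most $C$ in one step, so

$$D_{j'}\ge\max\{P_j,Q_j\}-C=D_j+|u_j|-C.$$

Together with $D_j\ge-C$ and the bounds on the increments of $Q$, this gives

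$$A_{k-3}-Ck\le D_k\le Ck(1+A_k)\qquad(k\ge3).$$

The formula for the order follows. □

To control the term $U_{n-1}c_i$ in (9), put $\nu=4/3$, so that $\omega<\nu<\sqrt2$. By (11), we can fix $n_*\ge26$ with $|U_n|\ge2\nu^n$ for all $n\ge n_*$. Call the restart $k_i$ *regular* if

$$|U_nb_i+U_{n-1}c_i|\ge\nu^nb_i\qquad\text{for all }n\ge n_*. \tag{16}$$

For $\bar n\ge n_*$, put $B(\bar n)=2Y+4K2^{\bar n/2}$.

**Lemma 4** *Let (H1) and (H2) hold, and let $k_i$ be a restart with $b_i\ge B=B(\bar n)$ and $|c_i|\le K$.*

*(a) For $1\le n\le\min\{n_i,\bar n\}$, the number $u_{k_i+n-1}$ has the sign of $U_n$ and modulus at least $b_i/2$.*

*(b) If $n_i\le\bar n$, then $n_i\in\mathcal A$ and $|b_{i+1}-U_{n_i}b_i|\le B/4$.*

*(c) Suppose that $n_i\le\bar n$, or that $k_i$ is regular and $n_i<\infty$. Then $k_{i+1}$ is a crossing, $u_{k_{i+1}-1}\le-b_i/2$, $|c_{i+1}|\le K$, and*

$$b_{i+1}\ge\omega^{n_i-1}(b_i-B/4)\ge2b_i.$$

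*Proof* For $n\le\bar n$ we have $|U_n|\ge1$ and $|U_{n-1}c_i|\le B/4$. Thus (9) gives (a).

Under either hypothesis of (c), part (a) or (16) shows that $|u_{k_{i+1}-1}|$ and $|u_{k_{i+1}}|$ are at least $b_i/2\ge Y$. Since step $k_{i+1}$ is shortened, Lemma 1(b) forces it to be a crossing. This gives (b), and Lemma 1(d) gives $|c_{i+1}|\le K$.

The first lower bound on $b_{i+1}$ follows from (12) if $n_i\le\bar n$, and from (16) otherwise. The second holds because $n_i\ge6$ and $\frac34\omega^5>2$. □

**Corollary 1** *Let (H1) and (H2) hold and let $x_0\in S_\varepsilon$.*

*(a) If $b_0\ge B(n_*)$ and $k_0,\dots,k_{i-1}$ are regular, then $k_1,\dots,k_i$ are crossings, $|c_i|\le K$, $b_i\ge2^ib_0$, and*

$$b_i\ge\tfrac12\omega^{k_i}b_0. \tag{17}$$

*(b) Suppose that steps are shortened only at crossings, and that from some restart on, $b_i\ge B(\bar n)$ and $n_i\le\bar n$. Then*

$$\operatorname{ord}=\liminf_{i\to\infty}|U_{n_0}U_{n_1}\cdots U_{n_{i-1}}|^{1/k_i}. \tag{18}$$

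*Proof* For (a), iterate Lemma 4(c) and use $\prod_{j\ge0}(1-2^{-j}/4)\ge\frac12$.

In (b), the relative errors in Lemma 4(b) are summable. Hence $b_i/|U_{n_0}\cdots U_{n_{i-1}}|$ has a positive limit. For $k_i\le k<k_{i+1}$, the ratio $A_k/b_i$ is at least one and is bounded, and $k-k_i$ is bounded. Now apply (12) and Lemma 3. □

The weights can steer a run in infinitely many ways. The following lemma shows that, for most starting points, none of these ways leads to an irregular restart.

**Lemma 5** *Let (H1) and (H2) hold. There are Borel sets $G_\varepsilon\subset S_\varepsilon$, independent of $N$, such that*

$$\operatorname{area}(G_\varepsilon)/\operatorname{area}(S_\varepsilon)\to1\qquad(\varepsilon\to0)$$

*and every restart of every run from $G_\varepsilon$ is regular.*

*Proof* By (8), the map $x_0\mapsto(b_0,c_0)$ is injective on $S_\varepsilon$, and its Jacobian has modulus at least $1/(C\varepsilon)$. It therefore suffices to cover the pairs $(b_0,c_0)$ that admit an irregular restart by a Borel set whose area tends to zero with $\varepsilon$.

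*Step 1: counting the histories.* Let $k_i$ be the first irregular restart of a run, and let (16) fail at $n$. Put $L=(\log n)^2$. Since $|U_n|\ge2\nu^n$, we have $|U_n|b_i\le2K|U_{n-1}|$. By (11) and (17),

$$b_0\le b_i\le e^{CL},\qquad k_i\le CL.$$

In particular, $n\ge n(\varepsilon)$ for some $n(\varepsilon)$ that tends to infinity as $\varepsilon\to0$, so we may assume that $L$ is large. Moreover,

$$\left|b_i+\frac{U_{n-1}}{U_n}c_i\right|\le e^{CL}(\nu/\sqrt2)^n. \tag{19}$$

For given $n$, Lemma 1(d) leaves at most $e^{CL}$ possible histories $(\alpha_1,\dots,\alpha_{k_i})$. Fix one, and put $z_j=-u_{k_j-1}\ge Y$ for $1\le j\le i$. The history determines the recursion

$$\begin{aligned}b_{j+1}&=U_{n_j}b_j+U_{n_j-1}c_j,\\ z_{j+1}&=-U_{n_j-1}b_j-U_{n_j-2}c_j,\\ c_{j+1}&=\gamma(-z_{j+1}),\end{aligned} \tag{20}$$

where at each stage $\gamma$ is a specified one of $\gamma_1,\dots,\gamma_J$. All coefficients have modulus at most $e^{CL}$.

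Let $a$ be the last index in $\{1,\dots,i\}$ with $z_a\le L^2$, or let $a=0$ if there is none. For $1\le j<a$, Lemma 4(c) gives $b_0\le b_j\le2z_a\le2L^2$. Then (17) gives $k_j\le C\log L$, and (15) gives $z_j\le L^C$. Hence

$$|c_a|\le K,\qquad Y\le z_j\le L^C\quad(1\le j\le a),\qquad z_j>L^2\quad(a<j\le i). \tag{21}$$

Fix $a$ as well. Let $X$ be the Borel set of all $(b_0,c_0)$ for which the recursion (20) satisfies (19) and (21). Let $X_a$ be its image in the variables $(b_a,c_a)$.

*Step 2: the restarts up to $a$.* Each stage of (20) is a linear map with determinant of modulus $2^{n_j-2}\ge1$, followed by $(b,z)\mapsto(b,\gamma(-z))$. By Lemma 1(d), the latter map is injective for $z\ge Y$, and its Jacobian has modulus at least $e^{-z}/C$. Since $a\le CL$, it follows that

$$\operatorname{area}(X)\le\exp(L^C)\operatorname{area}(X_a). \tag{22}$$

*Step 3: the restarts after $a$.* Take two points of $X_a$ with the same $c_a$, and let $\Delta$ denote differences along their recursions. We claim that

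$$|\Delta c_j|\le e^{-L^2/2}|\Delta b_j|\qquad(a\le j\le i).$$

This is clear for $j=a$. If it holds for some $j<i$, then $|U_{n_j}|\ge1$ gives $|\Delta b_{j+1}|\ge\frac12|\Delta b_j|$. Lemma 1(d) and (21) then give

$$|\Delta c_{j+1}|\le Ce^{-L^2}|\Delta z_{j+1}|\le e^{CL-L^2}|\Delta b_j|\le e^{-L^2/2}|\Delta b_{j+1}|.$$

This proves the claim, and also shows that $|\Delta b_a|\le2^i|\Delta b_i|$.

Both points satisfy (19), and $|U_{n-1}/U_n|\le e^{CL}$. Thus $|\Delta b_i|$, and hence $|\Delta b_a|$, is at most $e^{CL}(\nu/\sqrt2)^n$. By Fubini's theorem and (22),

$$\operatorname{area}(X)\le\exp(L^C)(\nu/\sqrt2)^n.$$

Summing over $a$, the histories and $n$ bounds the total area by

$$\sum_{n\ge n(\varepsilon)}\exp\big((\log n)^C\big)(\nu/\sqrt2)^n.$$

This is the tail of a convergent series, so it tends to zero. □

We can now prove the main result.

**Theorem 1** *Let (H1) and (H2) hold and let $\varepsilon$ be sufficiently small. For every $x_0\in G_\varepsilon$ and every $N\ge1$, the set of R-orders of all runs of Algorithm 1 from $x_0$ is exactly*

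$$\big[\,181^{1/25},\ \sqrt2\,\big].$$

*Every value in this interval is attained with weights in $(0,1)$.*

*Proof* Consider any run from $x_0$. All its restarts are regular, so steps are shortened only at crossings. If $k_i$ is the last restart up to $k$, then Lemma 4(a) and (16) give $|u_k|\ge\omega^{k-k_i}b_i/C$. With (17) and (15), we obtain

$$\omega^kb_0/C\le A_k\le C2^{k/2}b_0.$$

By Lemma 3, the order lies in $[\omega,\sqrt2]$.

For the converse, we first show that the weight decides the outcome at every crossing $k$. A sufficiently small positive weight shortens the step, by Lemma 1(c). On the other hand, step $k-1$ is full by Lemma 1(b), so $u_{k-2}=(u_{k-1}-u_k)/2<0$. Hence

$$D_k=Q_k=Q_{k-1}+O(1)=D_{k-1}+|u_{k-1}|+O(1).$$

Since $|u_{k-1}|\ge b_0/2$ and $N\ge1$, we get $f_{l(k)}/f_k\ge e^{b_0/2}/C$. For small $\varepsilon$, the weight $\frac12$ therefore gives $\sigma_k\ge Y$ and a full step.

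Taking all weights equal to $\frac12$ gives $W_k=2^{(k-1)/2}W_1$, and so the order is $\sqrt2$.

Now let $\omega\le r<\sqrt2$. By Lemma 2, there is $\bar n\in\mathcal A$ with $\bar n\ge n_*$ and $U_{\bar n}>r^{\bar n-1}$. Choose the weights so that $n_i=6$ until $b_i\ge B(\bar n)$. From then on, Lemma 4 lets us prescribe $n_i$ to be any element of $\mathcal A$ not exceeding $\bar n$. Take

$$n_i=\begin{cases}26&\text{if }U_{n_0}\cdots U_{n_{i-1}}\ge r^{k_i},\\ \bar n&\text{otherwise.}\end{cases}$$

Since $U_{26}=\omega^{25}\le r^{25}$, the ratio $U_{n_0}\cdots U_{n_{i-1}}/r^{k_i}$ stays between two positive constants. By (18), the order is $r$. □

## 3 Particular weight strategies

This section locates some natural strategies within the range of Theorem 1. It then turns to starting points outside the rectangle.

### 3.1 Weights given by a power of the gradient norm

A direct way to weaken the nonmonotone term near the minimizer is to take $\eta_k$ proportional to $\|g_k\|^p$. We first define the critical exponent.

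Let $v=(v_k)_{k\in\mathbf Z}$ be a two-sided solution of $v_{k+1}=v_k-2v_{k-1}$. It decays geometrically as $k\to-\infty$, and $v_k=-2\sum_{j\le k-2}v_j$. Put

$$M_k(v)=2\min\Big\{\sum_{j\le k-2}v_j^+,\ \sum_{j\le k-2}v_j^-\Big\}=2\sum_{j\le k-2}v_j^+-v_k^-.$$

This quantity is nondecreasing in $k$. As a function of $(v_{k-1},v_k)$, it is Lipschitz continuous and positively homogeneous. It is positive away from zero, because a nonzero solution takes both signs in every left tail. Hence it is comparable to the norm of $(v_{k-1},v_k)$.

Suppose that step $k\ge1$ is full and $(v_{k-1},v_k)=(u_{k-1},u_k)$. Since $D_k=Q_k-u_k^-$, Lemma 1(a) gives

$$D_{k+1}-D_k=M_{k+1}(v)-M_k(v)+O(1). \tag{23}$$

Define

$$p_N=2-2\max\left\{\frac{M_{-N}(v)}{M_0(v)}:\ v\ne0,\ v_{-1}\le0\le v_0\right\}. \tag{24}$$

This number does not depend on $\kappa$, $\rho$ or $\delta$.

**Lemma 6** *The sequence $p_N$ is nondecreasing, and $2^{N/2}(2-p_N)$ lies between two positive constants. Moreover,*

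$$p_1=0,\qquad p_2=\Big(\sum_{n\ge1}2^{-n}U_n^+\Big)^{-1}=1.099\ldots$$

*Proof* The first two claims follow from the properties of $M_k$, since the recurrence multiplies the norm used in Lemma 3 by $\sqrt2$.

Write $v_{-1}=-z$ and $v_0=b$ with $b,z\ge0$. Then $v_{-2}=-(b+z)/2$ and $v_{-3}=(z-b)/4$, which gives

$$M_0-M_{-1}=z,\qquad M_0-M_{-2}=\max\{z,(b+z)/2\}.$$

Thus $p_1=0$. Also, $2/p_2$ is the maximum of the convex function $M_0=2\sum_{j\le-2}v_j^+$ on the polygon with vertices $(b,z)=(0,0),(0,1),(1,1),(2,0)$.

Let $\Sigma=\sum_{n\ge1}2^{-n}U_n^+$. The listed terms and (11) give $0.9094<\Sigma<0.9098$. The two-sided extension of $U$ satisfies $U_{-n}=-2^{-n}U_n$, and $\sum_{n\ge1}2^{-n}U_n=\frac12$. The values of $M_0$ at the four vertices are therefore $0$, $4\Sigma-2$, $2\Sigma$ and $4\Sigma-2$. The largest is $2\Sigma$. □

**Theorem 2** *Let (H1) and (H2) hold, and fix $N\ge1$, $p\ge0$ and $\beta>0$. For sufficiently small $\varepsilon$, the following statements hold for every $x_0\in S_\varepsilon$.*

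*(a) If $p<p_N$ and $\eta_k\ge\beta\min\{1,\|g_k\|^p\}$ for all $k$, then every step is full and $\operatorname{ord}=\sqrt2$.*

*(b) If $p>p_N$ and $\eta_k\le\beta\|g_k\|^p$ for all $k$, then $\operatorname{ord}\le r$, where $r<\sqrt2$ depends only on $p$ and $N$.*

*(c) If $\eta_k\le\beta\|g_k\|^2$ for all $k$, in particular for the monotone rule, then $\operatorname{ord}=5^{1/5}$.*

*(d) If $N=2$ and $\eta_k=\min\{1,\|g_k\|^{9/8}\}$, then $\operatorname{ord}=465^{1/20}$.*

*Proof* Constants may now depend also on $N$, $p$ and $\beta$.

(a) Suppose that step $k$ is the first shortened one. By Lemma 4(b), $k\ge5$. Let $v$ be the solution with $v_0=u_0$ and $v_1=u_1$, and write $M_j=M_j(v)$. By (23),

$$D_j=M_j-M_1+O(j)\qquad(1\le j\le k).$$

Lemma 1(b) gives $v_{k-1}<Y$ and $v_k>-Y$. Hence (24) and Lipschitz continuity give $M_{k-N}\le(1-p_N/2)M_k+O(1)$. For $j=\max\{k-N,1\}$, it follows that

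$$M_j-M_1\le(1-p_N/2)(M_k-M_1)+O(1).$$

Since $f_{l(k)}\ge f_j$, we obtain

$$\log\frac{\eta_kf_{l(k)}}{f_k}\ge\Big(1-\frac p2\Big)D_k-D_j-C\ge\frac{p_N-p}2(M_k-M_1)-Ck.$$

We have $M_5-M_1=4b_0+O(1)$ and $M_5\le Cb_0$. Therefore

$$M_k-M_1\ge(1-M_1/M_5)M_k\ge2^{k/2}b_0/C.$$

If $b_0$ is large, this gives $\sigma_k\ge Y$ whatever the value of $k$, contrary to Lemma 1(b). So all steps are full, and Lemma 3 gives the order.

(b) Put

$$T_n=M_n(U)-M_2(U)=2\sum_{j=1}^{n-2}U_j^+-U_n^-.$$

By (24) and the density in Lemma 2, there is $\bar n\in\mathcal A$ with $\bar n\ge\max\{n_*,N+2\}$ such that

$$T_{\bar n}-T_{\bar n-N}<\frac p2T_{\bar n}. \tag{25}$$

We show by induction that all $n_i\le\bar n$. If this holds before the restart $k_i$ and $b_0\ge B(\bar n)$, then Lemma 4 gives $b_i\ge b_0$ and $|c_i|\le K$. Also $D_{k_i+1}=D_{k_i}+O(1)$. By (9) and (23),

$$D_{k_i+n-1}=D_{k_i}+T_nb_i+O(1)\qquad(2\le n\le\min\{n_i,\bar n\}). \tag{26}$$

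If $n_i\ge\bar n$, then $k=k_i+\bar n-1$ is a crossing. Since $D_{k_i}\ge-C$, (26) gives

$$\sigma_k\le C\exp\Big(\big(T_{\bar n}-T_{\bar n-N}-\tfrac p2T_{\bar n}\big)b_i\Big).$$

By (25), this is at most $1/Y$ when $b_0$ is large. The step is then shortened, which completes the induction. Now (18) and (12) give

$$\operatorname{ord}\le\max\{U_n^{1/(n-1)}:\ n\in\mathcal A,\ n\le\bar n\}<\sqrt2.$$

(c) Since $p_N<2$, the proof of (b) applies with $p=2$. In addition, $\sigma_k\le2\kappa\beta f_{l(k)}\to0$. So the step is shortened at every sufficiently late crossing, and $n_i=6$ for all large $i$. Formula (18) gives the order $5^{1/5}$.

(d) Put $\xi_i=D_{k_i}/b_i$. The values of $T_n$ at $n=4,6,9,11,14,16$ are $1,4,11,28,73,164$. By (26), at the crossings $k=k_i+n-1$ with $n=6,11,16$, as far as they are reached without a restart,

$$\log\frac{\eta_kf_{l(k)}}{f_k}=\Big(T_n-T_{n-2}-\frac9{16}(\xi_i+T_n)\Big)b_i+O(1).$$

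The three coefficients of $b_i$ are

$$\frac{12-9\xi_i}{16},\qquad\frac{20-9\xi_i}{16},\qquad\frac{-20-9\xi_i}{16}.$$

For large $b_0$, Lemmas 1 and 4 give two implications.

- If $|\xi_i|\le1.2$, then $n_i=16$ and $\xi_{i+1}=(\xi_i+164)/93+O(1/b_i)\in[1.7,1.8]$.
- If $\xi_i\in[1.7,1.8]$, then $n_i=6$ and $\xi_{i+1}=(\xi_i+4)/5+O(1/b_i)\in[1.1,1.2]$.

Since $\xi_0=O(1/b_0)$, the two cases alternate. By (18), the order is $(93\cdot5)^{1/20}$. □

For $N=2$, the maximum rule has order $1.414\ldots$ and the monotone rule has order $1.379\ldots$ in the rectangle. The adaptive combination in (d) has the smaller order $465^{1/20}=1.359\ldots$

### 3.2 Weights bounded away from zero

The implementation in [1] uses $N=10$ and keeps $\eta_k\ge0.03$. By Theorem 2(a) with $p=0$, these weights give the order $\sqrt2$ in a thin rectangle. For such weights we can also treat all starting points.

**Theorem 3** *Let (H1) and (H2) hold, let $N\ge2$, and let $\inf_k\eta_k>0$. Every infinite run, from any $x_0\in\mathbf R^2$, either satisfies $\liminf\|x_k\|^{1/k}>0$, or has finitely many shortened steps and order exactly $\sqrt2$.*

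*Proof* If a gradient component vanishes, the run terminates within two more steps. So all $u_k$ are finite. If they are bounded, the first alternative holds, as noted after Lemma 1. Assume that they are unbounded.

Suppose that $k\ge3$, that steps $k-2$ and $k-1$ are full, and that step $k$ is shortened. Then Lemma 1(b), (23), (24) and $p_2>0$ give

$$D_k-D_{k-2}\ge W_k/C-C.$$

On the other hand, $\sigma_k<Y$ gives $f_{k-2}/f_k\le1+Y/\inf_j\eta_j$. Hence $W_k$ is at most a constant $W_*$. Since full steps increase $W_k$, two consecutive full steps that end with $W_k>W_*$ are followed only by full steps.

It remains to find two such steps. Take $j\ge2$ with $|u_j|$ large, and use Lemma 1(b).

- If $u_j<0$, then step $j$ is full. Either $u_{j-1}\le-Y$ and step $j-1$ is full, or $u_{j+1}<u_j+2Y\le-Y$ and step $j+1$ is full.
- If $u_j>0$, then step $j+1$ is full. Either $u_{j+1}\ge Y$, or $u_{j+2}<Y-2u_j\le-Y$. In both cases step $j+2$ is full.

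In each case the two steps end with $W_k\ge|u_j|/C>W_*$. The argument of Lemma 3, applied from that index on, gives the order $\sqrt2$. □

### 3.3 An example with only linear convergence

For $N\ge2$, Theorem 2(a) allows the weights to vanish slowly. From other starting points, even this can destroy superlinear convergence. The example uses the term $U_5=-1$ in (9).

**Theorem 4** *Let $\rho\le\frac12$ and $N\ge1$. There is an unbounded open set of values of $\kappa$ with the following property. For some $\eta_*>0$, every neighbourhood of the minimizer contains a nonempty open set of starting points from which every run with $\sup_k\eta_k\le\eta_*$ satisfies*

$$\lim_{k\to\infty}\|x_k\|^{1/k}>1-4\kappa^{-1/6}>0. \tag{27}$$

*In particular, if $\eta_k\le\chi(\|g_k\|)$ for a function $\chi$ with $\chi(t)\to0$ as $t\to0$, then (27) holds on a nonempty open set of starting points.*

*Proof* For a large integer $j$, define $w>0$ by $20w^6=\rho^j$, and put

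$$\kappa=\frac{1+w-20w^7(1+w^7)}{w^6\big(20(1+w^7)-w(1+w)\big)},\qquad h=\frac{1+w}{\kappa+w}.$$

Substitution shows that $h=\rho^j\tau(7\log w)$ and $\Gamma(h)=2\log w$. As $j\to\infty$, we have $20\kappa w^6\to1$ and $\kappa h\to1$.

Suppose that a restart is followed by three full steps and then by a step with $\alpha=\rho^j$. By (6) and (9), the pair $(b,c)$ is mapped to

$$F(b,c)=\big(-b-3c,\ \gamma_j(-3b-c)\big).$$

The point $(-3\log w,\,2\log w)$ is fixed by $F$. Along the corresponding cycle,

$$(u_0,u_1,u_2,u_3,u_4)=(-3,-1,5,7,-3)\log w.$$

The derivative of $F$ at this point has characteristic polynomial $X^2+(1+\mu)X-8\mu$, where

$$\mu=\gamma_j'(7\log w)=-\frac{2(1+w)(\kappa+w)w^6}{(1+w^7)(1+\kappa w^7)}\longrightarrow-\frac1{10}.$$

The roots of $X^2+0.9X+0.8$ have modulus $\sqrt{0.8}$. Hence the fixed point is attracting for large $j$.

We check that the line search follows this pattern near the cycle. Since $u_0>u_1>u_2>u_3$, we have $\lambda_k<\tau(u_k)$ for $k=1,2,3$, and these steps are full. Since $h/\tau(u_4)\to1$ and $\rho\le\frac12$, for large $j$ we have

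$$h<2(1-\delta)\tau(u_4)<h/\rho. \tag{28}$$

Thus, at step $4$, the trial $h$ passes (7), while the left side of (7) is bounded below by a positive number for all earlier trials. This remains true near the cycle. There the ratios $f_{k-1}/f_k$ are bounded by a constant $C_1\ge1$, so $\sigma_k\le\eta_*C_1^N$. For small $\eta_*$ the earlier trials are rejected. By induction, every run whose pair $(b_0,c_0)$ is close enough to the fixed point follows the pattern and approaches the cycle.

To enter the cycle, take $g_0=\rho^mh^{-1}(w^{3/2},1)$ with any integer $m\ge1$. Then $u_0=-3\log w$, $\lambda_0=h\rho^{-m}$ and $\sigma_0=0$. By (28), the first accepted trial is $h$, so $(b_0,c_0)$ is the fixed point. The inequalities are strict, so all nearby starting points are attracted to the cycle. Letting $m\to\infty$ brings these points arbitrarily close to the minimizer.

One period multiplies $g^{(1)}$ by

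$$(1-h)\prod_{k=0}^2\big(1-\tau(u_k)\big)=1-(20+o(1))\,w.$$

Since $\{u_k\}$ is bounded, $\|x_k\|^{1/k}$ tends to the fourth root of this number, which is $1-(5+o(1))w$. As $w\sim(20\kappa)^{-1/6}$ and $5\cdot20^{-1/6}<4$, we obtain (27). The attracting fixed point and all strict inequalities persist under small changes of $\kappa$.

Finally, $f_k\le f_0$ implies that $\chi(\|g_k\|)\le\eta_*$ for all $k$ when $x_0$ is close enough to the minimizer. This proves the last assertion. □

From these starting points, the same first step followed by full BB steps has order $\sqrt2$. The loss in Theorem 4 is therefore caused by the line search.

## 4 Concluding remarks

For the two-dimensional quadratics and starting points of Theorem 1, the effect of the weights in (4) on the R-order is now known exactly. No adaptive process exceeds the order $\sqrt2$ of the maximum rule, none falls below $181^{1/25}$, and every intermediate order occurs. Weakening the nonmonotone term near the minimizer cannot raise the order there, and it lowers the order once the weights decay like $\|g_k\|^p$ with $p>p_N$. Theorem 4 shows that, for arbitrary weights, the R-linear theorem of [1] cannot be strengthened to superlinear convergence from almost every point, even for BB directions on quadratics in two variables.

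We have not determined the possible orders for arbitrary weights outside $G_\varepsilon$. We also do not know whether the linear alternative in Theorem 3 occurs on a set of positive area for the parameters used in [1]. Nonquadratic functions and higher dimensions are not covered, because the linear recurrence in Lemma 1(a) no longer holds there.
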